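\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\begin{document}

\centerline{\bf Change Point Analysis of Correlation without Short Memory}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Existing tests for a change in correlation that allow for a time-varying mean and variance assume short memory. We show that this assumption can be removed. Between change points, the standardized series may be any linear filter of a nonlinear, non-stationary, weakly dependent noise with finite moments of all orders, provided that its normalized spectrum is at least $n^{-d}$. This covers long memory, unit roots and arbitrarily irregular spectra. The mean and the variance are unknown and piecewise $s$-smooth, and they may depend on the noise. The size $\Delta$ of a change is measured through the log-ratio of the two spectra, whose total variation is assumed to be at most polylogarithmic. For $d<2s$ we construct a procedure that raises no false alarm, finds a change when its distance to the neighbouring ones exceeds $\Delta^{-2}$, and locates it within $\Delta^{-2}$ observations, for all $\Delta\ge n^{-1/2+(d+1)/(4s+2)}$. These statements hold with probability tending to one, uniformly over the filter and up to arbitrarily small powers of $n$. The order $\Delta^{-2}$ is optimal already for Gaussian MA(1) data, and for $d\ge 2s$ even changes of fixed size cannot be detected. We also treat relevant changes.
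\end{abstract}

\section{Introduction}

Changes in the second order structure of a time series have been studied at least since \cite{priestley} and \cite{picard}; see \cite{preuss} and \cite{casini} for more recent methods. In many applications the mean and the variance are known to move, and the question is whether the correlations move as well. \cite{dwz} developed tests for this problem in the piecewise locally stationary ($PLS$) model of \cite{zhou}. They considered both the classical hypothesis of no change and the hypothesis of no relevant change introduced by \cite{dettewied}. \cite{mies} weakened the regularity conditions and treated general functions of local moments. \cite{yangzhou} and \cite{dingzhou} test whether the entire correlation function is constant.

These tests of constant correlation need summable autocovariances, and \citet[Section 5.2]{dwz} single out unit root processes as lying beyond their method. Results under stronger dependence usually prescribe its form, for example a spectral pole of power type \citep{lavielle} or an AR(1) equation \citep{pang}. For general stationary ergodic segments a known number of changes can be located consistently, but no rate is available \citep{khaleghi}.

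The obstacle is easy to describe. Suppose that half of the variance of a stationary Gaussian series sits in a spectral peak of width $1/n$. The amplitude of this component drifts on the time scale of the sample. The sample correlations of the two halves of the data then typically differ by a non-vanishing amount, although nothing has changed. One might conclude that the quality of change point analysis must depend on the strength of the dependence. This would be unfortunate, because memory is hard to tell apart from an unknown trend and an unknown variance.

We show that, in a large model, it does not. In Section~\ref{sec2} we pass a weakly dependent noise, which may be nonlinear and may have time-varying higher order cumulants, through a linear filter. The filter may depend on $n$, and no decay or smoothness is required of it. We only ask that the resulting spectrum, normalized to have mass at most one, is not smaller than $n^{-d}$. The output is multiplied by an unknown function and added to another, both piecewise $s$-smooth. The size $\Delta$ of a change is a CUSUM norm of the log-ratio of the spectra before and after it. Only this ratio has to be regular.

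Section~\ref{sec3} contains the main result. Let $0<d<2s$, put
\begin{equation}\label{gamma}
\gamma=\frac{2s-d}{4s+2}=\frac12-\frac{d+1}{4s+2},
\end{equation}
and let $\nu>0$ be arbitrarily small. We construct disjoint intervals with the following properties, which hold with probability tending to one uniformly over the model. Each interval contains a change of the correlation structure. Each change with
\begin{equation}\label{snr}
\Delta^2\min\{\text{distance to the nearest other change or end point},\ n^{2\gamma}\}\ \ge\ 15\,n^{2\nu}
\end{equation}
lies in one of the intervals, whose length is of order at most $n^{2\nu}\Delta^{-2}$. Up to the factor $n^{2\nu}$ and the cap $n^{2\gamma}$, these are the detection condition and the localization rate for a shift in the mean of independent Gaussian data \citep{verzelen}. For sufficiently smooth mean and variance, $\gamma$ is as close to $1/2$ as we wish. Both the absence of false alarms and the power are uniform over the filter.

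The method averages over frequency instead of time. Its starting point is the observation of \cite{priestley} that a time-varying variance acts additively on the log-spectrum. In our model the spectrum cannot be estimated consistently. The key result is that averages of log band energies nevertheless concentrate at almost the parametric rate, around a quantity that depends on the spectrum alone. There are two reasons, and both hold for every filter. A narrow band spreads its weight over many noise variables, so that it is nearly Gaussian; this idea goes back to \cite{rosenblatt} and \cite{mallows}. Moreover, different bands have orthogonal gradients with respect to the noise, and this takes the place of independence. The variance function is removed by a pathwise argument, which is why it may depend on the noise.

Section~\ref{sec4} treats relevant changes. In Section~\ref{sec5} we show that the order $\Delta^{-2}$ and the condition $d<2s$ are sharp, and that the structure of a filtered noise cannot be replaced by stationarity alone. The proofs are given in Section~\ref{sec6}.

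Our results do not replace those of \cite{dwz} under short memory. We require all moments, we consider the whole correlation function instead of selected lags, and we use conservative thresholds instead of a limit distribution. We also do not claim that the exponent $\gamma$ is optimal for finite $s$.

\section{Filtered processes}\label{sec2}

For a vector or sequence $y$ let $|y|$ and $|y|_\infty$ be the Euclidean and the maximum norm, and let $\hat y(\lambda)=\sum_l y_le^{-\ii l\lambda}$. We write $\|\cdot\|_q$ for the $\mathcal L_q$-norm of a random variable and $\|\cdot\|_\infty$ for the supremum norm of a function. Intervals such as $(i,i+L]$ consist of integers. We put $t_i=i/n$ and $\lambda_n=n^{-1}\log n$. The constants $c_0,C_0,M_q>0$ and $\chi\in(0,1)$ in the following definition are fixed.

\begin{definition}\label{def1}
(1) Let $\{\varepsilon_l\}_{l\in\mathbb Z}$ be i.i.d. A centered real sequence $u_l=G_l(\varepsilon_l,\varepsilon_{l-1},\dots)$ is called a \emph{noise} if
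\begin{itemize}
\item[(i)] $\|u_l\|_q\le M_q$ for all $l$ and all $q\ge2$;
\item[(ii)] $\|u_l-\E[u_l\mid\varepsilon_{l-k},\dots,\varepsilon_l]\|_2\le C_0\chi^k$ for all $l$ and all $k\ge0$;
\item[(iii)] there is an even function $f_u$ with $c_0\le f_u\le C_0$ such that, for all real $y\in\ell^2$,
\[
\Big|\Var\Big(\sum_l y_lu_l\Big)-\frac1{2\pi}\int_{-\pi}^{\pi}|\hat y|^2f_u\Big|\le C_0\big(n^{-1/2}|y|^2+|y|_\infty^2\big).
\]
\end{itemize}
(2) A \emph{filtered process} is a sequence $Z_i=\sum_{l\in\mathbb Z}\psi_{i-l}u_l$, where $u$ is a noise and $\psi$ is any real square-summable sequence. We call $f=|\hat\psi|^2f_u$ its \emph{spectrum}.
\end{definition}

We observe
\begin{equation}\label{model}
Y_i=\mu(t_i)+\sigma(t_i)Z_i^{(k)},\qquad \tau_k<i\le\tau_{k+1},\quad k=0,\dots,m,
\end{equation}
where $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$. All ingredients, including $m$, are unknown and may depend on $n$. Fix an integer $s\ge1$ and a number $d>0$. We use the following conditions.

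\begin{description}
\item[(A1)] Each $Z^{(k)}$ is a filtered process, with its own filter and noise and with spectrum $f_k$. The joint law of these processes is arbitrary.
\item[(A2)] $(2\pi)^{-1}\int_{-\pi}^\pi f_k\le1$, and $\int_If_k\ge n^{-d}|I|$ for every real interval $I\subset[0,\pi]$ of length $|I|\ge\lambda_n$.
\item[(A3)] $\sigma\ge1/\log n$. Outside a set of at most $r=\lfloor\log n\rfloor$ exceptional points, $\mu$ and $\sigma$ have $s-1$ derivatives. Between consecutive exceptional points, the derivatives of orders $0,\dots,s-1$ and their Lipschitz constants are bounded by $\log n$. Both functions may be random and may depend on the $Z^{(k)}$ in any way.
\item[(A4)] For $1\le k\le m$ there is a function $h_k$ on $[0,\pi]$, of total variation at most $\log^2n$, such that $f_k=e^{h_k}f_{k-1}$ on $[\lambda_n,\pi]$.
\end{description}
Our procedures are scale invariant, so it is enough that some multiple of the data satisfies these conditions. The size of the $k$th change is
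\begin{equation}\label{Delta}
\Delta_k=\|H_k\|_\infty,\qquad H_k(v)=\int_0^vh_k(\pi x)\,dx-v\int_0^1h_k(\pi x)\,dx,\quad 0\le v\le1 .
\end{equation}

\begin{example}($PLS$ noise)
Let $u$ be a stochastically Lipschitz $PLS$ process with finitely many breaks and geometrically decaying physical dependence measure, as in \cite{dwz}. Extend it to $\mathbb Z$ by freezing its filter outside $[0,1]$. Suppose that it has all moments and that its local spectral density is positive and does not depend on time. Then $u$ is a noise. Indeed, $\operatorname{Cov}(u_k,u_l)$ differs from its stationary counterpart by $O(\chi^{|k-l|})$, and also by $O(|k-l|/n)$ unless a break lies between $k$ and $l$. This gives (iii). The higher order cumulants may vary and jump.
\end{example}

\begin{example}(Long memory and irregular spectra)
Every normalized spectrum that is bounded away from zero satisfies (A2) for all $d>0$ and large $n$. It may have poles, or a growing number of arbitrarily narrow peaks. Condition (A4) holds if such a spectrum is multiplied by a fixed invertible ARMA spectrum. It also holds if the memory parameter at frequency zero changes.
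\end{example}

\begin{example}(Unit roots)
Let $\zeta$ be smooth, with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. Put $\psi_l=n^{-1/2}\zeta(l/n)$ for $l\ge0$ and $\psi_l=0$ otherwise. For $1\le i\le n$,
\[
n^{-1/2}\sum_{l=1}^iu_l=Z_i-\xi(t_i),\qquad \xi(t)=n^{-1/2}\sum_{l\le0}\zeta(t-l/n)u_l .
\]
Every derivative of $\xi$ has bounded second moments, so its supremum norm is $O_p(1)$ by Sobolev's inequality. For fixed piecewise smooth $\mu$ and $\sigma$ we may thus absorb $-\sigma\xi$ into the mean, outside an event of vanishing probability. Summation by parts gives $\hat\psi(\lambda)=n^{-1/2}(1-e^{-\ii\lambda})^{-1}\{1+O((n\lambda)^{-2})\}$. Hence a modulated random walk with a trend is covered for every $d>1$.
\end{example}

\begin{remark}
If the identity in (A4) holds on $[0,\pi]$, then $\Delta_k=0$ exactly when the two correlation functions $\rho_{k-1}$ and $\rho_k$ agree. Suppose in addition that both spectra have bounded variation and are bounded away from zero, as in the $PLS$ setting. With $g$ denoting the centered version of $h_k$,
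\[
\rho_k(j)-\rho_{k-1}(j)=\frac{\int_0^\pi g\cdot\{\cos j\lambda-\rho_{k-1}(j)\}\,f_{k-1}\,(e^{g}-1)/g}{\int_0^\pi f_{k-1}e^{g}} .
\]
Integration by parts yields $|\rho_k(j)-\rho_{k-1}(j)|\le Cj\Delta_k$. A change in the correlation at a fixed lag is therefore a change of at least comparable size in the sense of \eqref{Delta}.
\end{remark}

An event holds \emph{with overwhelming probability} if, for every $K$, its complement has probability at most $C_Kn^{-K}$. Here $C_K$ may depend on the constants in Definition~\ref{def1} and on the tuning quantities $s,d,\nu,T$, but on nothing else. In particular it does not depend on the filters.

\section{Tests for changes in correlations}\label{sec3}

In this section and the next we assume $d<2s$ and fix $0<\nu<\gamma$. We also fix an infinitely differentiable taper $T\not\equiv0$ with $0\le T\le1$ and support in $(0,1)$. An integer $L$ is \emph{admissible} if $n^\nu\le L\le n^{2\gamma}$. For such $L$ put
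\begin{equation}\label{tuning}
\kappa_L=\frac{n^\nu}{\sqrt L},\quad J=\lceil n^{\nu/4}\rceil,\quad \ell=\Big\lfloor\frac L{2r+3}\Big\rfloor,\quad N=\lfloor\ell/J\rfloor,\quad B=\lfloor N/J\rfloor .
\end{equation}
The statistic for an interval of length $L$ is built from blocks of length $\ell$, and the statistic for a block from windows of length $N$.

\emph{Windows.} For $b=1,\dots,B$ let $I_b$ be the open frequency band $((b-1)\pi/B,b\pi/B)$, and let $I_b^\circ$ be its middle third. For $y\in\mathbb C^N$ define
\begin{equation}\label{energy}
[y]_b^2=\frac BN\int_{I_b^\circ}\Big|\sum_{i=1}^NT(i/N)y_ie^{-\ii i\omega}\Big|^2d\omega,\qquad
X_b(y)=\log\Big([y]_b^2+\frac{n^{-d-2}}B\sum_{a=1}^B[y]_a^2\Big).
\end{equation}
If all energies vanish we set $X_b(y)=0$. Otherwise $X_b(cy)=X_b(y)+2\log c$ for $c>0$.

\emph{Blocks.} On a block $(i_0,i_0+\ell]$ we use the coordinate $z=(i-i_0)/\ell$. For $j=0,\dots,s-1$, the $j$th window consists of the $N$ indices following $i_0+\lfloor j\ell/s\rfloor$. Let $\mathcal P$ be the finite set of polynomials $p$ of degree less than $s$ with $p(0)=0$ and coefficients in $[-1,1]\cap n^{-1}\mathbb Z$. Write $y^{j,p}$ for the restriction of $e^{-p(z)}Y_i$ to the $j$th window, and put $A_j(p)=B^{-1}\sum_bX_b(y^{j,p})$. We remove the variance by making these averages as equal as possible:
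\begin{equation}\label{block}
\hat p\in\operatorname*{argmin}_{p\in\mathcal P}\max_j|A_j(p)-A_0(p)|,\qquad
\tilde C(v)=\frac1B\sum_{b\le vB}\big\{X_b(y^{0,\hat p})-A_0(\hat p)\big\},\quad 0\le v\le 1.
\end{equation}
Thus $\tilde C$ is a CUSUM process in the frequency direction.

\emph{Intervals.} For an interval $I$ of length $L$, let $\hat C_I$ be the pointwise median of the functions $\tilde C$ of its first $2r+3$ consecutive blocks. The median protects against the exceptional points in (A3), which need not be estimated.

\begin{theorem}\label{thm1}
Assume {\rm(A1)--(A3)}. There are deterministic functions $C_{k,L}$, which depend on the model only through $f_k$, such that with overwhelming probability
\begin{equation}\label{conc}
\|\hat C_I-C_{k,L}\|_\infty\le\kappa_L/4
\end{equation}
for all $k$, all admissible $L$ and all intervals $I\subset(\tau_k,\tau_{k+1}]$ of length $L$. If {\rm(A4)} holds as well, then for all large $n$
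\begin{equation}\label{target}
\|C_{k,L}-C_{k-1,L}-H_k\|_\infty\le\kappa_L/4 .
\end{equation}
\end{theorem}

The function $C_{k,L}$ can be far from the centered integral of $\log f_k$, because the spectrum may vary wildly inside a band. By \eqref{target} this bias cancels when two regimes are compared at the same resolution.

The following algorithm selects intervals by the narrowest-first rule of \cite{not} and \cite{nsp}. We say that an interval \emph{contains the change} $\tau_k$ if it contains both $\tau_k$ and $\tau_k+1$.

\begin{algorithm}\label{alg1}\ \\
{[1]} Call an interval $(i-L,i+L]\subset(0,n]$ with admissible $L$ \emph{significant} if
\[
\|\hat C_{(i,i+L]}-\hat C_{(i-L,i]}\|_\infty>\kappa_L .
\]
{[2]} Report a shortest significant interval and discard all intervals that meet it. Repeat until no significant interval is left.\\
{[3]} Let $\hat m$ be the number of reported intervals. Reject the hypothesis $m=0$ of a constant correlation structure if $\hat m\ge1$.
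\end{algorithm}

\begin{theorem}\label{thm2}
Assume {\rm(A1)--(A3)} with $d<2s$. With overwhelming probability the following statements hold.
\begin{description}
\item[\rm(i)] Every reported interval contains a change. In particular $\hat m\le m$.
\item[\rm(ii)] Assume also {\rm(A4)}, and put $L_k=\lceil4n^{2\nu}\Delta_k^{-2}\rceil$. Every change that satisfies
\begin{equation}\label{detect}
L_k\le n^{2\gamma}\quad\text{and}\quad 3L_k\le\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k)
\end{equation}
is contained in a reported interval of length at most $2L_k$, and this interval contains no other change. If all changes satisfy \eqref{detect}, then $\hat m=m$.
\end{description}
\end{theorem}

\begin{remark}
(1) For large $n$, condition \eqref{snr} implies \eqref{detect}. A change in the correlations may coincide with jumps of the mean and the variance, or lie arbitrarily close to them.

(2) A single change at a fixed fraction of the sample is detected as soon as $\Delta_1\ge3n^{\nu-\gamma}$. The smoothness assumed by \cite{dwz} corresponds to $s=3$. Then $\gamma$ is arbitrarily close to $3/7$ for all spectra that are bounded away from zero, and to $5/14$ if unit roots are included. For infinitely differentiable pieces, every exponent below $1/2$ is attained, whatever the value of $d$.
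\end{remark}

\section{Relevant changes of correlations}\label{sec4}

Suppose that there is at most one change, and write $\Delta=\Delta_1$, with $\Delta=0$ if $m=0$. For a threshold $\delta\ge0$ we consider
\begin{equation}\label{rel}
H_0:\ \Delta\le\delta\qquad\text{versus}\qquad H_1:\ \Delta>\delta .
\end{equation}
It is not necessary to estimate the change point. We compare the two ends of the sample,
\[
\hat\Delta=\max_{L\text{ admissible}}\big\{\|\hat C_{(n-L,n]}-\hat C_{(0,L]}\|_\infty-\kappa_L\big\},
\]
and reject $H_0$ if $\hat\Delta>\delta$.

\begin{theorem}\label{thm3}
Assume {\rm(A1)--(A4)} with $d<2s$ and $m\le1$. With overwhelming probability $\hat\Delta\le\Delta$, wherever the change is located. If $m=1$ and $L^*=\min(\tau_1,n-\tau_1,\lfloor n^{2\gamma}\rfloor)\ge n^\nu$, then with overwhelming probability also
\[
\hat\Delta\ge\Delta-2n^\nu/\sqrt{L^*} .
\]
\end{theorem}

Hence the probability of a false rejection in \eqref{rel} tends to zero simultaneously for all $\delta\ge0$, including thresholds that shrink with $n$. The power tends to one uniformly over the alternatives with $L^*\ge n^\nu$ and $\Delta-\delta>2n^\nu/\sqrt{L^*}$.

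\section{Lower bounds}\label{sec5}

The next result shows which features of Theorem~\ref{thm2} cannot be improved. Part (i) is the usual two-point bound. Part (iii) is an elementary relative of the impossibility theorem of \cite{ryabko}.

\begin{theorem}\label{thm4}
Let $d>0$ and let $n$ be large.
\begin{description}
\item[\rm(i)] For $0<\theta\le1/2$ and $1\le\tau\le n$, let $P_\tau$ be the law of $Y_i=(\varepsilon_i+\theta\mathbf 1(i>\tau)\varepsilon_{i-1})/2$ with standard normal $\varepsilon_i$. Under $P_n$ there is no change. For $\tau<n$ the change has size $\Delta\in[\theta/2,3\theta]$, and
\[
\|P_\tau-P_{\tau'}\|_{TV}\le C\Delta|\tau-\tau'|^{1/2}\qquad(1\le\tau'\le n).
\]
Thus the change cannot be detected if $(n-\tau)\Delta^2\to0$, and it cannot be located with error $o_p(\Delta^{-2})$ uniformly in $\tau$.
\item[\rm(ii)] For every test, the maximal type I and type II errors over {\rm(A1)--(A4)} sum to at least $1-o(1)$ when the alternative is one change at $\lfloor n/2\rfloor$ of size at least $\min(1,n^{d-2s})/4$. This holds even for Gaussian data, deterministic $\mu$ and $\sigma\equiv1$. Consequently, changes of every fixed size at the middle of the sample can be detected uniformly if and only if $d<2s$.
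\item[\rm(iii)] There is a strictly stationary white noise with Gaussian marginals, depending on $n$, with the following property. Suppose that the power of a test tends to one uniformly against single changes of size at least $1/2$ between Gaussian MA(1) processes, located in $[an,(1-a)n]$, for every $a>0$. Then the test rejects this white noise with probability tending to one.
\end{description}
\end{theorem}

\section{Proofs}\label{sec6}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on the filters. We write $X\prec a$ if, for every $\eta>0$, $|X|\le n^\eta a$ with overwhelming probability. By Markov's inequality this holds if $\|X\|_q\le C_qa$ for all $q$. It is preserved under maxima over polynomially many variables. A bound containing $n^{-K}$ holds for every fixed $K$. For a polynomial $p$, $\|p\|$ is its largest absolute coefficient.

In Sections \ref{s61}--\ref{s64} we fix an admissible $L$ and one filtered process $Z$ whose spectrum $f$ satisfies (A2). Note that $|\psi|^2\le1/c_0$. Definition~\ref{def1} is invariant under shifts, so a given window may be taken to be $\{1,\dots,N\}$. We regard $Z$ as a vector in $\mathbb R^N$ when we work on this window. Put
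\[
D=\lceil n^{\nu/100}\rceil,\qquad\beta=D^6B^{-1/2}.
\]
By \eqref{tuning} we have $B\ge n^{\nu/3}$ and
\begin{equation}\label{beta}
n^{-1/2}\le\ell^{-1/2}\le\beta\le\min\big(n^{-\nu/10},\ n^{\nu/3}L^{-1/2}\big).
\end{equation}

\subsection{Decomposition into bands}\label{s61}

The seminorm $[\cdot]_b$ comes from a Hermitian form $\langle\cdot,\cdot\rangle_b$. Parseval's identity gives
\begin{equation}\label{parseval}
\frac1B\sum_b[y]_b^2\le\frac{2\pi}N|y|^2\le2\pi|y|_\infty^2 .
\end{equation}
Let $\mathbf e_\lambda=(e^{\ii i\lambda})_{i\le N}$ and $x=(i/N)_{i\le N}$. Products of vectors are taken coordinatewise.

\begin{lemma}\label{lem1}
Fix an integer $j\ge0$ and $\eta>0$.
\begin{description}
\item[\rm(a)] If $\lambda\in[-\pi,\pi]\setminus I_b$, then $[x^j\mathbf e_\lambda]_b\le Cn^{-K}$. In particular $[x^j]_b\le Cn^{-K}$.
\item[\rm(b)] If $\lambda$ lies in the middle ninth of $I_b$, then $[\mathbf e_\lambda]_b^2\ge cB$.
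\item[\rm(c)] For all $y\in\mathbb C^N$, $[x^jy]_b\le C(n^\eta[y]_b+n^{-K}|y|)$.
\end{description}
\end{lemma}

\begin{proof}
For $\pi/(9B)\le|\theta|\le\pi$, summing by parts $k$ times gives
\[
\Big|\sum_iT(x_i)x_i^je^{\ii i\theta}\Big|\le C_kN(N|\theta|)^{-k}\le C_kNJ^{-k}.
\]
This proves (a). In (b), the same bound shows that extending the integral in \eqref{energy} to $[-\pi,\pi]$ changes it by $O(n^{-K})$. The extended integral equals $2\pi\sum_iT(x_i)^2\ge cN$.

For (c) let $j\ge1$ and $F(\omega)=\sum_iT(x_i)y_ie^{-\ii x_i\omega}$. Up to a factor that does not depend on $j$, $[x^jy]_b$ is the $L^2$-norm of $F^{(j)}$ on the interval $NI_b^\circ$, whose length is at least one. On such an interval, for $k>j$ and $0<\rho\le1$,
\[
\|F^{(j)}\|_{L^2}\le C_k\big(\rho^{-j}\|F\|_{L^2}+\rho^{k-j}\|F^{(k)}\|_{L^2}\big).
\]
This is the interpolation inequality on the unit interval \citep[Theorem 5.2]{adams}, applied after rescaling to subintervals of length between $\rho$ and $2\rho$. Take $\rho=n^{-\eta/j}$ and $k$ large, and use $[x^ky]_b\le C|y|$.
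\end{proof}

We next replace the noise by a bounded and $D$-dependent one. Let $u_{l,k}=\E[u_l\mid\varepsilon_{l-k},\dots,\varepsilon_l]$ and $u_{l,-1}=0$. For fixed $k$, the variables $u_{l,k}-u_{l,k-1}$ are reverse martingale differences in $l$. By (i), (ii) and H\"older's inequality, their $\mathcal L_q$-norms decay geometrically in $k$. Let $\tilde u_l$ be the centered version of $u_{l,D}\mathbf 1(|u_{l,D}|\le D/2)$. Then $|\tilde u_l|\le D$, and $\tilde u_l$ is a function of $\varepsilon_{l-D},\dots,\varepsilon_l$. The differences $u_{l,D}-\tilde u_l$ are centered and $D$-dependent, and their $\mathcal L_q$-norms are $O(n^{-K})$ by (i). Burkholder's inequality therefore gives
\begin{equation}\label{burk}
\Big\|\sum_ly_lu_l\Big\|_q\le C_q|y|,\qquad\Big\|\sum_ly_l(u_l-\tilde u_l)\Big\|_q\le C_{q,K}n^{-K}|y| .
\end{equation}
By Minkowski's inequality, both bounds extend to coefficients $y_l$ in a Euclidean space.

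Define
\[
v_b=\frac1{2\pi}\int_{I_b}f(\lambda)[\mathbf e_\lambda]_b^2\,d\lambda,\qquad
a_{bl}=\frac1{2\pi\sqrt{v_b}}\int_{I_b}\hat\psi(\lambda)e^{-\ii l\lambda}\mathbf e_\lambda\,d\lambda,\qquad
U_b=\sum_l\tilde u_la_{bl},
\]
and put $V_b=\sqrt{v_b}\,U_b$ and $Q_b=[U_b]_b^2$. By (A2), Lemma~\ref{lem1}(b) and \eqref{parseval},
\begin{equation}\label{vb}
cn^{-d}\le v_b\le2\pi B .
\end{equation}
The vector $Z-\sqrt{v_b}\sum_lu_la_{bl}$ is obtained from $u$ by the filter with transfer function $\hat\psi\mathbf 1(\lambda\notin I_b)$. Hence Parseval's identity, Lemma~\ref{lem1}(a) and \eqref{burk} give, for fixed $j$,
\begin{equation}\label{leak}
[x^j(Z-V_b)]_b\prec n^{-K},\qquad|Z|_\infty\prec1,\qquad|V_b|_\infty\prec1 .
\end{equation}

The following facts hold for every filter. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{deloc}
\sum_l[a_{bl}]_b^2\le C,\qquad\max_l[a_{bl}]_b^2\le C/B .
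\end{equation}
Moreover, for every $w\in\mathbb C^N$,
\begin{equation}\label{support}
\text{the Fourier transform of }\ l\mapsto\re\langle a_{bl},w\rangle_b\ \text{ vanishes outside }I_b\cup(-I_b).
\end{equation}

Let $u^*$ be a stationary Gaussian sequence with spectrum $f_u$, and put $W_b=\sqrt{v_b}\sum_lu_l^*a_{bl}$. Since $I_b$ and $-I_b$ are disjoint, $W_b$ is circularly symmetric, with covariance matrix $(2\pi)^{-1}\int_{I_b}f(\lambda)\mathbf e_\lambda\mathbf e_\lambda^*d\lambda$. Therefore
\[
m_b(f)=\E\log[W_b]_b^2
\]
depends on the model only through $f$. The variable $Q_b^*=[W_b]_b^2/v_b$ is a convex combination of independent standard exponential variables, so
\begin{equation}\label{gauss}
\E e^{-tQ_b^*}\le(1+t)^{-1},\qquad t\ge0.
\end{equation}
We shall repeatedly use the identity
\begin{equation}\label{frullani}
\log a=\int_0^\infty(e^{-t}-e^{-ta})\,\frac{dt}t,\qquad a>0 .
\end{equation}
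With \eqref{gauss} and Jensen's inequality it gives $-1\le\E\log Q_b^*\le0$. Hence $|m_b(f)|\le C\log n$ by \eqref{vb}.

\subsection{Each band is nearly Gaussian}

\begin{lemma}\label{lem2}
For all $t\ge0$,
\begin{equation}\label{laplace}
|\E e^{-tQ_b}-\E e^{-tQ_b^*}|\le C\{\beta\min(t,1)+\beta^2t\}.
\end{equation}
Consequently,
\begin{equation}\label{means}
\E(Q_b+\beta)^{-1}\le C\log n,\qquad\big|\E\log\{v_b(Q_b+\beta)\}-m_b(f)\big|\le C\beta\log n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be an independent standard Gaussian vector in the real Euclidean space defined by $\re\langle\cdot,\cdot\rangle_b$, after factoring out its null space. Put $y_l=\sqrt{2t}\,\re\langle a_{bl},\Gamma\rangle_b$ and $\varsigma^2=(2\pi)^{-1}\int|\hat y|^2f_u$. Then
\[
\E e^{-tQ_b}=\E\exp\Big(\ii\sum_ly_l\tilde u_l\Big),\qquad\E e^{-tQ_b^*}=\E e^{-\varsigma^2/2},\qquad\E\varsigma^2=2t .
\]
We condition on $\Gamma$ and may assume $\varsigma>0$. We have $\varsigma^2\ge c_0|y|^2$, and $|y|_\infty^2\le|y|^2/B$ by \eqref{support}. Let $R_l=y_l\tilde u_l/\varsigma$, $S=\sum_lR_l$ and $\varphi(\theta)=\E e^{\ii\theta S}$. By Definition~\ref{def1}(iii) and \eqref{burk}, $\Var S=1+O(\beta)$. We claim that
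\begin{equation}\label{cf}
|\varphi(\theta)-e^{-\theta^2/2}|\le C\{\beta\min(\theta^2,1)+\beta^2\theta^2\},\qquad\theta\ge0 .
\end{equation}
Taking $\theta=\varsigma$ and averaging over $\Gamma$ then gives \eqref{laplace}.

To prove \eqref{cf} we use the method of \cite{tikhomirov}. Put $\alpha_l=(D/\varsigma)\sum_{|k-l|\le3D}|y_k|$. Then $\max_l\alpha_l\le CD^2B^{-1/2}$ and $\sum_l\alpha_l^2\le CD^4$, so that
\[
\sum_l\alpha_l^3\le C\beta,\qquad\sum_l\alpha_l^4\le C\beta^2 .
\]
Fix $l$. Let $S_0=S$ and, for $j=1,2,3$, let $S_j=\sum_{|k-l|>jD}R_k$ and $\xi_j=e^{\ii\theta(S_{j-1}-S_j)}-1$. We have $|R_l|\le\alpha_l$, $|\xi_j|\le\theta\alpha_l$ and
\[
e^{\ii\theta S}=e^{\ii\theta S_1}+\xi_1e^{\ii\theta S_2}+\xi_1\xi_2(1+\xi_3)e^{\ii\theta S_3}.
\]
The sum $S_j$ is independent of $(R_k)_{|k-l|\le(j-1)D}$. Hence
\[
\E[R_le^{\ii\theta S}]=\E[R_l\xi_1]\,\E e^{\ii\theta S_2}+\E[R_l\xi_1\xi_2]\,\E e^{\ii\theta S_3}+O(\theta^3\alpha_l^4).
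\]
Clearly $|\varphi(\theta)-\E e^{\ii\theta S_3}|\le\theta\alpha_l$. Since $S-S_2$ is centered and independent of $S_3$,
\[
\varphi(\theta)-\E e^{\ii\theta S_2}=\E\big[(e^{\ii\theta(S-S_2)}-1)(1+\xi_3)e^{\ii\theta S_3}\big]=O(\theta^2\alpha_l^2).
\]
Finally, $\E[R_l\xi_1]=\ii\theta\,\E[R_lS]+O(\theta^2\alpha_l^3)$. Summing over $l$ we obtain
\[
\varphi'(\theta)=\{-\theta+\varrho_1(\theta)\}\varphi(\theta)+\varrho_2(\theta),\qquad|\varrho_1(\theta)|\le C\beta(\theta+\theta^2),\quad|\varrho_2(\theta)|\le C\beta^2\theta^3 .
\]
For $\theta\le c/\beta$ we have $|\varrho_1(\theta)|\le\theta/2$, and variation of constants gives
\begin{align*}
|\varphi(\theta)-e^{-\theta^2/2}|&\le\int_0^\theta e^{-(\theta^2-w^2)/4}\big\{|\varrho_1(w)|e^{-w^2/2}+|\varrho_2(w)|\big\}dw\\
&\le C\beta(\theta^2+\theta^3)e^{-\theta^2/4}+C\beta^2\theta^2 .
\end{align*}
For $\theta>c/\beta$, \eqref{cf} is trivial. This proves the claim.

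For the first bound in \eqref{means}, write $\E(Q_b+\beta)^{-1}=\int_0^\infty e^{-t\beta}\E e^{-tQ_b}dt$ and use \eqref{gauss} and \eqref{laplace}. For the second, \eqref{frullani} gives
\[
|\E\log(Q_b+\beta)-\E\log Q_b^*|\le\int_0^\infty\Big[Ce^{-t\beta}\{\beta\min(t,1)+\beta^2t\}+\frac{1-e^{-t\beta}}{1+t}\Big]\frac{dt}t\le C\beta\log n .\qedhere
\]
\end{proof}

\subsection{Concentration across bands}

We use Theorem 2 of \cite{bblm}. Let $G$ be a function of independent variables $\varepsilon_l$, and let $G_l'$ be its value when $\varepsilon_l$ is replaced by an independent copy. Then, for $q\ge2$,
\begin{equation}\label{ES}
\|G-\E G\|_q\le C\sqrt q\,\Big\|\Big(\sum_l\E[(G-G_l')^2\mid\varepsilon]\Big)^{1/2}\Big\|_q .
\end{equation}
The inequality extends to countably many variables when $G\in\mathcal L_q$. To see this, apply it conditionally on $(\varepsilon_l)_{|l|>k}$ and let $k\to\infty$, using reverse martingale convergence and the zero-one law.

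\begin{lemma}\label{lem3}
Let $w_b=(Q_b+\beta)^{-1}$ and $\bar w=B^{-1}\sum_bw_b$. Then
\[
\bar w\prec1,\qquad\max_{a\le B}\Big|\frac1B\sum_{b\le a}\big[\log\{v_b(Q_b+\beta)\}-m_b(f)\big]\Big|\prec\beta .
\]
\end{lemma}

\begin{proof}
Let $\phi_b(U)$ be either $\log([U]_b^2+\beta)$ or $\beta/([U]_b^2+\beta)$. In both cases, with derivatives taken with respect to $\re\langle\cdot,\cdot\rangle_b$, the squared norm of the gradient and the norm of the Hessian are at most $C/([U]_b^2+\beta)$. Put $G=B^{-1}\sum_{b\le a}\phi_b(U_b)$.

Replacing $\varepsilon_l$ changes only $\tilde u_l,\dots,\tilde u_{l+D}$, each by at most $2D$. By \eqref{deloc}, the resulting increment of $U_b$ has squared seminorm at most
\[
CD^3\sum_{k=l}^{l+D}[a_{bk}]_b^2\le CD^4/B\le\beta/2 .
\]
Along this increment the Hessian is therefore bounded by $Cw_b$. Taylor's formula yields
\[
|G-G_l'|\le\sum_{k=l}^{l+D}\big(2D|g_k|+CD^3\Xi_k\big),
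\]
where
\[
g_k=\frac1B\sum_{b\le a}\re\langle a_{bk},\nabla\phi_b(U_b)\rangle_b,\qquad\Xi_k=\frac1B\sum_bw_b[a_{bk}]_b^2 .
\]
By \eqref{support}, the summands of $g_k$ are mutually orthogonal as sequences in $k$, for every realization. Together with \eqref{deloc} this gives
\[
\sum_kg_k^2\le\frac C{B^2}\sum_bw_b=\frac{C\bar w}B,\qquad\sum_k\Xi_k^2\le\max_k\Xi_k\sum_k\Xi_k\le\frac{C\bar w^2}B .
\]
Hence \eqref{ES} shows that
\begin{equation}\label{self}
\|G-\E G\|_q\le C_qD^4B^{-1/2}\|1+\bar w\|_q=C_q\beta D^{-2}\|1+\bar w\|_q .
\end{equation}
For the second choice of $\phi_b$ and $a=B$ we have $G=\beta\bar w$. Thus
\[
\|\bar w\|_q\le\E\bar w+C_qD^{-2}(1+\|\bar w\|_q).
\]
Since $\bar w\le1/\beta$ is bounded and $D\to\infty$, it follows from \eqref{means} that $\|\bar w\|_q\le C\log n$ for large $n$. Now apply \eqref{self} to the first choice of $\phi_b$ and use the second bound in \eqref{means}.
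\end{proof}

\subsection{Removing the mean and the variance}\label{s64}

\begin{proposition}\label{prop1}
Fix an integer $k_0$ and $\eta>0$. There is an event of overwhelming probability, defined in terms of the noise and its innovations alone, on which the following holds. Let
\[
y=p_0(x)+\{1+p_1(x)\}Z+e,
\]
where $p_0,p_1$ are polynomials of degree at most $k_0$, $e\in\mathbb R^N$, $\|p_0\|\le n$ and $\|p_1\|+n^{d/2}|e|_\infty\le n^{-\nu/10}$. Then
\[
\max_{a\le B}\Big|\frac1B\sum_{b\le a}\{X_b(y)-m_b(f)\}\Big|\le n^\eta\big(\beta+\|p_1\|+n^{d/2}|e|_\infty\big).
\]
\end{proposition}

\begin{proof}
Let $\eta'>0$ be small and $K$ large. We work on the event on which the bounds in \eqref{leak}, for $j\le k_0$ and all $b$, and in Lemma~\ref{lem3} hold up to the factor $n^{\eta'}$. Write
\[
y-V_b=p_0+(1+p_1)(Z-V_b)+p_1V_b+e .
\]
Lemma~\ref{lem1}(a) and (c) give
\[
[y-V_b]_b\le n^{\eta'}\|p_1\|\,[V_b]_b+[e]_b+n^{-K}.
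\]
Define
\[
\theta_b=\beta w_b+n^{\eta'}\|p_1\|+([e]_b+n^{-K})(w_b/v_b)^{1/2}.
\]
By the Cauchy--Schwarz inequality, \eqref{beta}, \eqref{parseval} and \eqref{vb},
\begin{equation}\label{thetabar}
\frac1B\sum_b\theta_b\le Cn^{\eta'}\big(\beta+\|p_1\|+n^{d/2}|e|_\infty\big)\le\frac14 .
\end{equation}
Call $b$ good if $\theta_b\le1/4$. For good $b$ we have $Q_bw_b=1-\beta w_b\ge1-\theta_b$, and hence $[y-V_b]_b\le2\theta_b[V_b]_b$. It follows that
\[
\big|\log[y]_b^2-\log\{v_b(Q_b+\beta)\}\big|\le C\theta_b,\qquad[y]_b^2\ge cn^{-d-1/2}.
\]
By \eqref{thetabar} there is at least one good band. Together with \eqref{parseval} and Lemma~\ref{lem1}(a), this shows that $B^{-1}\sum_a[y]_a^2$ lies between $n^{-d-2}$ and $Cn^{2\eta'}$. So the regularization in \eqref{energy} changes $\log[y]_b^2$ by at most $1/n$ for good $b$, and $|X_b(y)|\le C\log n$ for all $b$. Also $|\log\{v_b(Q_b+\beta)\}|\le C\log n$ for all $b$. Whether $b$ is good or not, we conclude that
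\[
\big|X_b(y)-\log\{v_b(Q_b+\beta)\}\big|\le C\theta_b\log n+1/n .
\]
The assertion follows from \eqref{thetabar} and Lemma~\ref{lem3}.
\end{proof}

Call a block $(i_0,i_0+\ell]$ \emph{clean} if it lies in one regime and no exceptional point $t$ of (A3) satisfies $i_0<nt\le i_0+\ell$. Define
\[
C_{k,L}(v)=\frac1B\sum_{b\le vB}\Big\{m_b(f_k)-\frac1B\sum_am_a(f_k)\Big\}.
\]

\begin{proposition}\label{prop2}
With overwhelming probability, $\|\tilde C-C_{k,L}\|_\infty\le\kappa_L/4$ for all admissible $L$, all $k$ and all clean blocks in the $k$th regime.
\end{proposition}

\begin{proof}
There are at most $n^2$ pairs consisting of an admissible $L$ and a window inside one regime. We may therefore assume that Proposition~\ref{prop1} applies to all of them, with a small $\eta$ and with $k_0$ so large that $J^{-k_0}\le n^{-s}$. We may also assume that $|Z_i^{(k)}|\le n^{\eta/2}$ throughout the $k$th regime, for every $k$. The rest of the argument is deterministic.

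On a clean block, Taylor's formula and (A3) give
\[
\log\sigma=\log\sigma_0+p^*(z)+O\{(\ell/n)^s\log^Cn\},\qquad\mu=\mu^*(z)+O\{(\ell/n)^s\log n\}.
\]
Here $\sigma_0\ge1/\log n$, and $p^*,\mu^*$ are polynomials of degree less than $s$ with $p^*(0)=0$, $\|p^*\|\le1$ and $\|\mu^*\|\le\log n$. For $p\in\mathcal P$ put $q=p^*-p$. On the $j$th window we have $z=z_j+(N/\ell)x$, where $z_j=\lfloor j\ell/s\rfloor/\ell$ and $N/\ell\le1/J$. Expanding $e^{q(z)-q(z_j)}$ and $e^{-p(z)}\mu^*(z)$ in $x$ up to degree $k_0$, we obtain
\[
\sigma_0^{-1}e^{-q(z_j)}y^{j,p}=p_0(x)+\{1+p_1(x)\}Z+e
\]
with $\|p_0\|\le n$, $\|p_1\|\le C\|q\|/J$ and $|e|_\infty\le n^\eta(\ell/n)^s$. By \eqref{gamma}, the inequality $\ell\le n^{2\gamma}$ is equivalent to $n^{d/2}(\ell/n)^s\le\ell^{-1/2}$. Hence Proposition~\ref{prop1} applies, and for all $a$, $j$ and $p$,
\begin{equation}\label{demod}
\Big|\frac1B\sum_{b\le a}\big\{X_b(y^{j,p})-m_b(f_k)-2\log\sigma_0-2q(z_j)\big\}\Big|\le Cn^{2\eta}\big(\beta+\|q\|/J\big).
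\end{equation}
Since $q(z_0)=q(0)=0$, the case $a=B$ gives
\[
|A_j(p)-A_0(p)-2q(z_j)|\le Cn^{2\eta}\big(\beta+\|q\|/J\big).
\]
Some $p\in\mathcal P$ has $\|q\|\le1/n$, so the minimum in \eqref{block} is at most $Cn^{2\eta}\beta$. The $s$ nodes $z_j$ are at least $1/(2s)$ apart, so $\max_j|q(z_j)|\ge c\|q\|$. For $\hat q=p^*-\hat p$ it follows that
\[
c\|\hat q\|\le Cn^{2\eta}\big(\beta+\|\hat q\|/J\big).
\]
For small $\eta$ we have $n^{2\eta}/J\to0$, and thus $\|\hat q\|\le Cn^{2\eta}\beta$. Insert this in \eqref{demod} with $j=0$. The constant $2\log\sigma_0$ cancels under centering, and we get $\|\tilde C-C_{k,L}\|_\infty\le Cn^{2\eta}\beta$. By \eqref{beta} this is at most $\kappa_L/4$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm1}]
In an interval inside one regime, at most $r$ of the $2r+3$ blocks are not clean. Proposition~\ref{prop2} therefore gives \eqref{conc} for the median.

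For \eqref{target}, the representation of $\E\exp(-t[W_b]_b^2)$ through $\Gamma$ in the proof of Lemma~\ref{lem2} shows that this expectation decreases when the covariance matrix of $W_b$ increases. By \eqref{frullani}, $m_b(f)$ is thus increasing in the restriction of $f$ to $I_b$. Also $m_b(cf)=m_b(f)+\log c$. Since $I_b\subset[\lambda_n,\pi]$ for $b\ge2$, (A4) yields
\[
\inf_{I_b}h_k\le m_b(f_k)-m_b(f_{k-1})\le\sup_{I_b}h_k,\qquad b\ge2 .
\]
As $|m_b|\le C\log n$, this also shows that $\|h_k\|_\infty\le C\log^2n$. The oscillations of $h_k$ on the bands sum to at most $\log^2n$. The first band and the rounding of $vB$ contribute $O(B^{-1}\log^2n)$. Hence the left side of \eqref{target} is $O(B^{-1}\log^2n)=o(\kappa_L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We work on the event \eqref{conc}. If $(i-L,i+L]$ contains no change, the statistic in step [1] is at most $\kappa_L/2$. This proves (i), because the reported intervals are disjoint.

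Let $\tau_k$ satisfy \eqref{detect}. Since $\Delta_k\le\log^2n$, the integer $L_k$ is admissible. Moreover $\Delta_k\ge2\kappa_{L_k}$. By \eqref{conc} and \eqref{target}, the statistic of $(\tau_k-L_k,\tau_k+L_k]$ is at least $\Delta_k-3\kappa_{L_k}/4>\kappa_{L_k}$. This interval is thus significant, and so it meets a reported interval of length at most $2L_k$. The latter lies in $(\tau_k-3L_k,\tau_k+3L_k]\subset(\tau_{k-1},\tau_{k+1}]$. By (i) it contains a change, and the only candidate is $\tau_k$. If this applies to all changes, then $\hat m\ge m$, and (i) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
For $m=0$ the claim follows from \eqref{conc}. Let $m=1$. In any interval $I$ of admissible length $L$, at least $r+2$ of the $2r+3$ blocks are clean. By Proposition~\ref{prop2}, $\hat C_I(v)$ is within $\kappa_L/4$ of the segment between $C_{0,L}(v)$ and $C_{1,L}(v)$. By \eqref{target} this segment has length at most $\Delta+\kappa_L/4$. Hence $\hat\Delta\le\Delta$. For $L=L^*$ the two end intervals lie in different regimes, and Theorem~\ref{thm1} gives $\hat\Delta\ge\Delta-7\kappa_{L^*}/4$.
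\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
(i) The function $h(\lambda)=\log|1+\theta e^{\ii\lambda}|^2$ has mean zero and satisfies $|h|\le3\theta$, so $\Delta\le3\theta$. Further,
\[
\theta=\int_0^1h(\pi v)\cos(\pi v)\,dv=\pi\int_0^1H(v)\sin(\pi v)\,dv\le2\Delta .
\]
The covariance matrices of $2Y$ under $P_\tau$ and $P_{\tau'}$ have eigenvalues in $[1/4,9/4]$. They differ in at most $3|\tau-\tau'|$ entries, each by at most $\theta$. The Kullback--Leibler divergence is therefore at most $C\theta^2|\tau-\tau'|$, and Pinsker's inequality applies.

(ii) Let $a=2n^{-d/2}$, $\theta=\min(1,n^{d-2s})/2$ and $\tau=\lfloor n/2\rfloor$. Take three independent standard Gaussian white noises $\varepsilon,\varepsilon',\varepsilon''$, and put
\[
Z_i^{(0)}=a(1+\theta)\varepsilon_i'',\qquad Z_i^{(1)}=a(\varepsilon_i+\theta\varepsilon_{i-1}),\qquad\mu(t_i)=a\sqrt\theta\,(\varepsilon_i'-\varepsilon_{i-1}')\mathbf 1(i>\tau).
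\]
Conditions (A1), (A2) and (A4) hold, and $\Delta_1\ge\theta/2$. With probability tending to one, $\max_i|\mu(t_i)|\le Cn^{-s}\sqrt{\log n}$. Interpolation by smooth bumps of width $1/n$ then produces a function that satisfies (A3). Conditionally on $\varepsilon'$, the data thus follow an alternative with a deterministic mean. Unconditionally they are i.i.d.\ $N(0,a^2(1+\theta)^2)$, which is a law in the null hypothesis. This gives the bound on the errors. The positive half of the last assertion is Theorem~\ref{thm2}.

(iii) Let $\vartheta$ be the sequence of period $2n$ that equals $1/2$ on $(0,n]$ and $-1/2$ on $(n,2n]$. Let $U$ be uniform on $\{1,\dots,2n\}$ and independent of a standard Gaussian white noise $\varepsilon$. The sequence $Y_i=(\varepsilon_i+\vartheta_{i+U}\varepsilon_{i-1})/2$ is strictly stationary and uncorrelated, and its marginals are Gaussian. Conditionally on $U\notin\{n,2n\}$, the sample has one change, whose location is uniformly distributed. The computation in (i) shows that its size is at least $1/2$. The rejection probability is therefore at least $1-2a-o(1)$ for every $a>0$.
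\end{proof}

\end{document}
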